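# Spectrum-adapted Queries Beat Acceleration in Zeroth-Order Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many function values are needed to minimize a convex function whose curvature is bounded by a given matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $R$ bound the norm of a minimizer, let $\varepsilon$ be the accuracy, and put $\kappa_j=\lambda_jR^2/\varepsilon$. For every spectrum the answer is $\sum_{\kappa_j\ge1}\min\{j,\sqrt{\kappa_j}\}$, up to logarithmic factors and a constant factor in $\varepsilon$. The lower bound holds for all randomized algorithms with exact values.

For $\lambda_j=j^{-a}$ with $a>2$, the complexity is $\varepsilon^{-2/(a+2)}$, polynomially below that of accelerated coordinate descent and of cutting planes. On quadratics we attain the same exponent in any ambient dimension without knowing the eigenvectors. For general convex functions with unknown eigenvectors we obtain $\varepsilon^{-2/(a+1)}$, which leaves a gap.

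## 1. Introduction

Many learning problems are solved from loss values alone, including black-box attacks, policy search, and fine-tuning with forward passes [16]. In the worst case, doing without gradients costs a factor of the dimension $d$ [17]. The losses met in learning, however, tend to have few directions of high curvature.

Two families of methods exploit this. Accelerated methods need about $R\sum_j\sqrt{\lambda_j/\varepsilon}$ values. This holds for convex functions when the eigenvectors are known [2, 18], and Yue et al. [24] give a bound of this form for quadratics when they are unknown. Cutting-plane methods need about $m^2$ values, where $m$ is the number of directions with non-negligible curvature [12, 20]. The known lower bounds for smooth convex functions concern flat spectra. They do not answer the following question.

> *How many function values does convex minimization require, as a function of the whole curvature spectrum?*

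We answer it up to logarithmic factors. When the spectrum decays quickly, neither family is optimal.

**Main Contributions.** We show that the $j$-th eigendirection costs $\min\{j,\sqrt{\kappa_j}\}$ queries. A stiff direction is charged the cutting-plane price $j$, and a soft direction is charged the accelerated price $\sqrt{\kappa_j}$. These prices add, although the function may couple the directions arbitrarily. Nesting one method inside the other would multiply their iteration counts.

The upper bound comes from a method that, in each round, either lowers the function value or cuts a Gaussian measure through its centroid. The matching lower bound already holds on quadratics.

We then remove knowledge of the eigenvectors. On quadratics we determine the complexity for every spectrum up to subpolynomial factors. This gives the exact exponent for the effective-dimension classes of [24], and shows that the rate $\varepsilon^{-1/2}$ can be beaten. On general convex functions we give a dimension-free bound that beats $\varepsilon^{-1/2}$ when $a>3$. Earlier work is discussed in Appendix A.

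## 2. Zeroth-order minimization under a curvature spectrum

Fix $\lambda_1\ge\dots\ge\lambda_d\ge0$ and $R,\varepsilon>0$, all known to the algorithm. For $B\succeq0$, a differentiable convex function $f:\mathbb R^d\to\mathbb R$ is *$B$-smooth* if
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12(y-x)^\top B(y-x)\qquad\text{for all }x,y.$$
For example, the risk of a linear or kernel predictor under a $1$-smooth convex loss is $B$-smooth, with $B$ the second-moment matrix of the features.

**Assumption 1.** The function $f$ has a minimizer $x^*$ with $\|x^*\|\le R$.

An algorithm may be randomized and adaptive. It queries exact values of $f$ anywhere in $\mathbb R^d$, and must output $\hat x$ with $f(\hat x)-f(x^*)\le\varepsilon$ with probability at least $2/3$. We count only queries, and consider three minimax query complexities:

- $\mathsf Q_{\rm known}$: $f$ is $B$-smooth for a given $B$ with eigenvalues $\lambda_j$.
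- $\mathsf Q_{\rm quad}$: $f$ is a convex quadratic whose unknown Hessian $H$ satisfies $\lambda_j(H)\le\lambda_j$ for all $j$.
- $\mathsf Q_{\rm conv}$: $f$ is $B$-smooth for an unknown $B$ with $\lambda_j(B)\le\lambda_j$ for all $j$.

The last is at least as large as the other two. With $\kappa_j=\lambda_jR^2/\varepsilon$, define
$$N=N(\varepsilon)=\sum_{j:\,\kappa_j\ge1}\min\{j,\sqrt{\kappa_j}\},\qquad \overline N=\sum_j\min\{j,\sqrt{\kappa_j},\kappa_j\}=N+\sum_{j:\,\kappa_j<1}\kappa_j,$$
$$D=\sum_j\min\{1,\kappa_j\},\qquad \tau_k=\sum_{j>k}\kappa_j.$$

## 3. The query complexity of every spectrum

**Theorem 3.1** (Summary of Theorems C.1, D.2, D.3 and E.3). *There are absolute constants $c,C>0$ such that the following holds whenever $\kappa_1\ge10^4$. Write $N'=N(10^4\varepsilon)$.*

*(i) For convex functions with known $B$,*
$$\frac{cN'}{\log^4(2N')}\le\mathsf Q_{\rm known}\le CN\log^5(2\kappa_1N).$$

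*(ii) For quadratics with unknown Hessian, and every integer $J\ge1$,*
$$\max\Big\{\frac{cN'}{\log^4(2N')},\frac{c\overline N}{\log^4(2d)}\Big\}\le\mathsf Q_{\rm quad}\le\overline N^{\,1+\frac1{2J}}\big(C\log(2J\kappa_1)\big)^J.$$

*(iii) For convex functions with unknown $B$,*
$$\mathsf Q_{\rm conv}\le C\min_{1\le k\le D}\Big(kD+\frac{\tau_k}{k}\Big)\log^3(2\kappa_1D).$$

The upper bounds depend on $d$ only through the spectrum.

**Power laws.** Let $\lambda_j=j^{-a}$ with $a>1$, $R=1$ and $d\ge\varepsilon^{-1/a}$. The two prices cross at $j\asymp\varepsilon^{-1/(a+2)}$. Summing on both sides of this index gives
$$N\asymp\overline N\asymp\begin{cases}\varepsilon^{-1/a},&a<2,\\ \varepsilon^{-1/2}\log(1/\varepsilon),&a=2,\\ \varepsilon^{-2/(a+2)},&a>2.\end{cases}$$
Also $D\asymp\varepsilon^{-1/a}$ and $\tau_k=O(k^{1-a}/\varepsilon)$. Taking $k\asymp(\varepsilon D)^{-1/(a+1)}$ in (iii) gives $\varepsilon^{-2/(a+1)}$. For $a>2$, the exponents of $1/\varepsilon$ compare as follows.

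| Class | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Convex, known $B$ | $\min\{\frac12,\frac2a\}$ [2, 12, 18, 20] | $\frac2{a+2}$ | $\frac2{a+2}$ |
| Quadratic, unknown $H$ | $\frac12$, plus $d$ queries [24] | $\frac2{a+2}+o(1)$ | $\frac2{a+2}$ |
| Convex, unknown $B$ | $1$, without dependence on $d$ [25] | $\frac2{a+1}$ | $\frac2{a+2}$ |

**Corollary 3.2.** *Fix $0<\alpha<1$ and $R=1$. Over convex quadratics in all dimensions with $\mathrm{ED}_\alpha:=\operatorname{tr}H^\alpha\le1$, the minimax number of function values is*
$$\varepsilon^{-\max\{\alpha,\;2\alpha/(1+2\alpha)\}+o(1)}.$$

*Proof.* Such a Hessian has $\lambda_j(H)\le j^{-1/\alpha}$, so (ii) with arbitrarily large $J$ gives the upper bound. The instances of Proposition E.1 have at most $j$ nonzero eigenvalues, each at most $j^{-1/\alpha}$, so they lie in the class. Take $j\asymp\varepsilon^{-\alpha}$ or $j\asymp\varepsilon^{-\alpha/(1+2\alpha)}$. ∎

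## 4. Using cuts to beat acceleration

**A small soft gradient gives a cheap cut.** Normalize $R=\varepsilon=1$, and let $k$ be the index at which $\kappa_k\approx k^2$. Suppose the current error is of order one. If the gradient has squared norm above $k$ outside the top $k$ directions, a step in those soft directions gains about $1/k$. This can happen only about $k$ times.

Otherwise we cut a Gaussian measure of variance about $1/k$ per coordinate. The soft part of a Gaussian perturbation then hardly affects the cut, so only the $k$ stiff coordinates have to be localized. About $k$ cuts suffice. Random sketches reduce the cost of a round to about $N/k$ queries.

**Slices of a convex body lie near its boundary.** A value of a quadratic is a linear measurement of its Hessian. If the Hessian is uniform in a convex set of matrices, it remains uniform on a slice after any adaptive queries. A high-dimensional slice has substantial mass near the boundary. The algorithm therefore cannot rule out a nearly singular Hessian, whereas a fast minimizer would let it do so.

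**Conclusion, limitations and future work.** The query complexity is now known for every spectrum in two settings: convex functions with known eigenvectors, and quadratics with unknown eigenvectors. We do not determine $\mathsf Q_{\rm conv}$, and we do not claim that (iii) is optimal. The methods use exact values, large constants, and computations that we do not count, notably Gaussian centroids. Practical versions and noisy values are left open.

---

# Appendix

**Outline.** Appendix A covers related work. Appendix B gives the descend-or-cut method, and Appendix C applies it with known $B$. Appendix D treats unknown eigenvectors. Appendix E proves the lower bounds.

**Notation.** By rescaling we take $R=\varepsilon=1$, so $\lambda_j=\kappa_j$, and we assume $\kappa_1\ge1$. We write $f^*=f(x^*)$, and "$\beta$-smooth" means $\beta I$-smooth. The letters $c,C$ denote positive absolute constants. Every algorithm is stopped if it exceeds its stated query budget.

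## A. Related Work

**Weak dependence on the dimension.** Yue et al. [24] introduced $\mathrm{ED}_\alpha$. For convex quadratics they state the bounds $O(\mathrm{ED}_1/\varepsilon)$ and $\tilde O(\mathrm{ED}_{1/2}\varepsilon^{-1/2}+d)$. For convex functions with Lipschitz Hessian they state $\tilde O(\mathrm{ED}_{1/2}\varepsilon^{-1/2}+d\varepsilon^{-2/7})$. That last result bounds the spectrum pointwise rather than by one matrix, so its assumptions are not comparable with those of (iii). Trace-dependent and matrix-smooth analyses of random-direction methods appear in [16, 19, 23, 25]. Liu et al. [14] study spectral decay when full gradients are available.

**Flat spectra.** For $B=LI$ and $K=\sqrt{LR^2/\varepsilon}\ge1$, our formula becomes $d\min\{d,K\}$. Upper bounds of this order, up to a logarithm, are given in [27], which also reports a matching randomized lower bound from 2026 for smooth convex functions. See also [22] for deterministic algorithms and [26] for Lipschitz functions. We claim no priority for the flat case. We need its lower bound on quadratics and give a self-contained proof. The reduction from eigenvalue estimation follows Braverman et al. [3], who treat gradient queries using Wishart matrices.

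**Algorithmic ingredients.** The split between large and small gradients is the idea behind linear coupling [1]. Coupling two sequences by a line search is used in [5], and mixing cutting planes with gradient methods in [4]. A nested combination for two blocks of variables is analyzed in [9]. Centroid cuts go back to [13], and their use with log-concave priors in learning appears in [8]. Sampling in proportion to $\sqrt{\lambda_j}$ is from [2, 18]. Our quadratic solver adapts recursive Chebyshev preconditioning [21] and multilevel sketching [6, 7] to value queries.

## B. Descend or cut

### B.1. The outer method

Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and $\beta$-smooth, with $\beta\ge1$. Let $\theta$ be an unknown point, and suppose
$$\|\theta\|\le2,\qquad\varphi(\theta)\le\inf\varphi+\tfrac12,\qquad\varphi(0)\le\inf\varphi+\beta.\tag{1}$$

Fix a subspace $V$ of dimension $k\ge1$, an integer $q\ge1$, and $M\ge1$. A *probe* receives $(y,z,\Delta)$ with $\|\nabla\varphi(y)\|\le2\beta$, $\|z\|\le6$ and $\Delta>\frac12$. It returns one of the following:

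- a **descent**: a point $x$ with $\varphi(x)\le\varphi(y)-\Delta/q$ and $\|x-y\|\le M$;
- a **cut**: a vector $v$ with
$$|\langle v-\nabla\varphi(y),z-\theta\rangle|\le\frac\Delta4,\qquad\|P_Vv\|\le M,\qquad\|P_{V^\perp}v\|\le\frac{\Delta\sqrt k}{32}.\tag{2}$$

**Proposition B.1.** *Let $\ell\ge\log(140\beta Mkq)$ be an integer. A point $x$ with $\varphi(x)\le\varphi(\theta)+\frac12$ can be found with $O((q+k\ell)\ell)$ probes and $O(\ell)$ further values per probe.*

We use Grünbaum's inequality in the following form [15, Lemma 5.12]: under a log-concave probability density, each closed halfspace containing the mean has probability at least $1/e$.

*Proof.* We run stages with $\Delta=\beta,\beta/2,\dots$ as long as $\Delta>\frac12$. There are $O(\ell)$ stages. A stage starts from $x$ with $\varphi(x)-\varphi(\theta)\le\Delta$ and must halve this bound. The first starts from $x=0$.

Put
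$$T=4k\ell,\qquad\sigma^2=16/T,\qquad\pi=\mathcal N(0,\sigma^2I),\qquad\omega=\frac1{24\beta(T+q)}.$$
Each stage starts with $\mathcal P=\mathbb R^n$ and repeats the following round.

1. Let $z$ be the mean of $\pi$ conditioned on $\mathcal P$.
2. By ternary search, find a subsegment of $[x,z]$ of length at most $\omega$ that contains a minimizer $y^\circ$ of $\varphi$ on $[x,z]$. Let $y$ be its endpoint nearer to $z$.
3. Call the probe. After a descent, replace $x$ by the returned point. After a cut, set $x\leftarrow y$ and $\mathcal P\leftarrow\mathcal P\cap\{w:\langle v,w-z\rangle\le0\}$.

The stage ends after $T$ cuts or $T+q$ rounds, whichever comes first. It returns the best of the points $x,y$ that it visited.

*The probe inputs are admissible.* Grünbaum's inequality gives $\pi(\mathcal P)\ge e^{-T}$. For a unit vector $u$ and $t>0$, Jensen's inequality gives $e^{t\langle u,z\rangle}\le e^{t^2\sigma^2/2}/\pi(\mathcal P)$. Optimizing over $t$ shows $\|z\|\le\sigma\sqrt{2T}<6$.

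Any point $w$ with $\varphi(w)-\varphi(\theta)\le5\Delta/4$ has $\varphi(w)-\inf\varphi\le2\beta$, and hence $\|\nabla\varphi(w)\|\le2\beta$. By induction on the rounds,
$$\varphi(y)\le\varphi(y^\circ)+2\beta\omega+\beta\omega^2/2\le\varphi(x)+3\beta\omega.$$
These increases total at most $1/8\le\Delta/4$ in a stage, which closes the induction.

Each round increases $\max\{\|x\|,6\}$ by at most $M$. So every line search uses $O(\ell)$ values.

*Few cuts.* If the stage makes fewer than $T$ cuts, it makes at least $q$ descents. It then ends with $\varphi(x)-\varphi(\theta)\le\Delta/4$.

*Many cuts.* Suppose the stage makes $T$ cuts $v_1,\dots,v_T$, at centers $z_1,\dots,z_T$, and that every $y$ has $\varphi(y)-\varphi(\theta)>\Delta/2$. We derive a contradiction.

The choice of endpoint ensures $\langle\nabla\varphi(y),z-y\rangle\ge0$: either $y=z$, or $y$ lies between $y^\circ$ and $z$, where $\varphi$ is nondecreasing. Convexity and (2) then give
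$$\langle v_t,z_t-\theta\rangle>\Delta/4\qquad\text{for all }t.$$
In particular $v_t\ne0$, so Grünbaum's inequality gives $\pi(\mathcal P)\le(1-1/e)^T$ at the end of the stage.

Fix an orthonormal basis of $V$. Let $\mathcal E$ be the set of $\xi$ satisfying two conditions:

- each of the $k$ coordinates of $\xi$ in $V$ has absolute value at most $\Delta/(8M\sqrt k)$;
- $|\langle P_{V^\perp}v_t,\xi\rangle|\le\Delta/8$ for all $t$.

Then $|\langle v_t,\xi\rangle|\le\Delta/4$ on $\mathcal E$, so $\theta+\mathcal E\subseteq\mathcal P$.

The two conditions are independent under $\pi$. Each coordinate bound is at least $\sigma/(32M)$, so it holds with probability at least $1/(70M)$. Each $\langle P_{V^\perp}v_t,\xi\rangle$ has standard deviation at most $\Delta/(16\sqrt\ell)$. So the second condition fails with probability at most $2Te^{-2\ell}\le\frac12$.

Since $\mathcal E$ is symmetric,
$$\pi(\theta+\mathcal E)=e^{-\|\theta\|^2/(2\sigma^2)}\int_{\mathcal E}\cosh\big(\langle\theta,\xi\rangle/\sigma^2\big)\,d\pi(\xi)\ge e^{-T/8}(140M)^{-k}.$$
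Because $-\log(1-1/e)-\frac18>\frac13$, the two bounds on $\pi(\mathcal P)$ imply $T/3\le k\log(140M)\le k\ell$. This contradicts $T=4k\ell$. ∎

### B.2. Sketching a gradient

The *$s$-sketch* of a vector $g$ in a Euclidean space is
$$\hat g=\frac1s\sum_{i=1}^s\langle\xi_i,g\rangle\xi_i,$$
where the $\xi_i$ are independent standard Gaussian vectors in that space. The $s$ numbers $\langle\xi_i,g\rangle$ determine both $\hat g$ and $\gamma^2:=\langle\hat g,g\rangle$.

**Lemma B.2.** *Let $\ell\ge1$ and $s\ge64\ell$, and fix a matrix $F$. With probability at least $1-3e^{-\ell}$,*
$$\tfrac12\|g\|^2\le\gamma^2\le2\|g\|^2,\qquad\|F(\hat g-g)\|\le8\sqrt{\ell/s}\,\|F\|_{\rm F}\|g\|.$$

*Proof.* Split each $\xi_i$ along $g$ and $g^\perp$. This gives $\hat g=\chi g+\sqrt{\chi/s}\,\|g\|\xi$. Here $s\chi$ is chi-squared with $s$ degrees of freedom, and $\xi$ is an independent standard Gaussian vector in $g^\perp$.

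By [11, Lemma 1], with probability at least $1-2e^{-\ell}$,
$$|\chi-1|\le2\sqrt{\ell/s}+2\ell/s\le4\sqrt{\ell/s}\le\tfrac12.$$
Gaussian concentration gives $\|F\xi\|\le(1+\sqrt{2\ell})\|F\|_{\rm F}$ with probability at least $1-e^{-\ell}$. Both claims follow. ∎

**Difference quotients.** The quotient $(\varphi(y+\nu\xi)-\varphi(y))/\nu$ is within $\beta\nu\|\xi\|^2/2$ of $\langle\nabla\varphi(y),\xi\rangle$. The algorithm picks $\nu$ after drawing its directions. It thus obtains each directional derivative to any prescribed accuracy with one query.

We describe the probes with exact derivatives and analyze them with slack. Threshold tests may err by a factor of two, and each required inequality is proved with a margin bounded below by known parameters. All gradients and steps are also bounded by known parameters. A small enough $\nu$ therefore preserves every conclusion.

## C. Convex functions with a known matrix

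**Theorem C.1.** $\mathsf Q_{\rm known}\le CN\log^5(2\kappa_1N)$.

*Proof.* Work in an eigenbasis of $B$. Let $m=\#\{j:\kappa_j\ge1\}\le N$. Let $\varphi$ be the restriction of $f$ to the first $m$ coordinates, and let $\theta$ be the projection of $x^*$ onto them. Smoothness at $x^*$ gives $\varphi(\theta)\le f^*+\frac12$, and (1) holds with $\beta=\kappa_1$. It therefore suffices to apply Proposition B.1. Put $\ell=\lceil C\log(2\kappa_1m)\rceil$.

*Blocks.* Let $k$ be the least $j\le m$ with $\kappa_j\le j^2$, or $k=m$ if there is none. Then $N\ge k(k-1)/2+1\ge k^2/4$. Let $V$ be spanned by the first $k$ coordinates.

For each $i\ge1$ with $n_i:=2^{i-1}k<m$, block $i$ consists of the coordinates $n_i<j\le\min\{2n_i,m\}$. Its eigenvalues are at most $L_i:=\kappa_{n_i}\in[1,k^2]$. Set
$$s_i=\big\lceil64\ell+n_i\sqrt{L_i}/k\big\rceil\le66\ell n_i.$$
We have $n_1\sqrt{L_1}\le k^2$. For $i\ge2$ we have $n_i\sqrt{L_i}\le2\sum_{n_{i-1}<j\le n_i}\sqrt{\kappa_j}$, and $\sqrt{\kappa_j}\le j$ in this range. Hence
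$$\sum_in_i\sqrt{L_i}\le6N.\tag{3}$$

*The probe.* Measure $P_V\nabla\varphi(y)$. For each block, take an $s_i$-sketch $\hat g_i$ of the block gradient $g_i$, with $\gamma_i^2=\langle\hat g_i,g_i\rangle$. Put
$$E_i=\frac{n_i}{s_i}\gamma_i^2,\qquad E=\sum_iE_i,\qquad E_*=\frac{c\Delta^2k}{\ell}.$$
If $E\le E_*$, return the cut $v=P_V\nabla\varphi(y)+\sum_i\hat g_i$. Otherwise return the descent
$$x=y-\sum_it_i\hat g_i,\qquad t_i=\frac{s_i}{600\,\ell\,n_iL_i}.$$

*Correctness.* The vector $w=z-\theta$ is fixed before the sketches are drawn, and $\|w\|\le8$. Let $w_i$ be its part in block $i$. Apply Lemma B.2 in each block with $F=I$ and with $F=w_i^\top$. Using $s_i\le66\ell n_i$ and $n_i\ge k$, we obtain
$$\|\hat g_i\|^2\le600\,\ell E_i,\qquad|\langle\hat g_i-g_i,w_i\rangle|\le8\sqrt{2\ell E_i/k}\,\|w_i\|.$$

Suppose $E\le2E_*$. For small enough $c$, Cauchy–Schwarz gives
$$|\langle v-\nabla\varphi(y),w\rangle|\le64\sqrt{2\ell E/k}\le\frac\Delta8,\qquad\|P_{V^\perp}v\|\le\sqrt{600\ell E}\le\frac{\Delta\sqrt k}{64}.$$

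Suppose $E\ge E_*/2$. Since $B$ is diagonal and $s_i/n_i\ge\sqrt{L_i}/k$,
$$\varphi(y)-\varphi(x)\ge\sum_i\Big(t_i\gamma_i^2-\tfrac12t_i^2L_i\|\hat g_i\|^2\Big)\ge\sum_i\frac{t_i\gamma_i^2}2\ge\frac{E}{1200\,\ell k^2}.$$
This is at least $2\Delta/q$ for some $q=O(k\ell^2)$, because $\Delta>\frac12$. The norm conditions in both cases hold with $M=C\kappa_1\sqrt m$.

*Cost.* Proposition B.1 makes $O(k\ell^3)$ probes. By (3), each costs $O(k+N/k+\ell^2)$ values, including its line search. The total is $O(N\ell^5)$. A union bound over probes and blocks bounds the failure probability by $O(k\ell^4e^{-\ell})\le\frac13$. ∎

## D. Unknown eigenvectors

Let $S(\mu)=\sum_j\kappa_j/(\kappa_j+\mu)$.

**Lemma D.1.** *Let $H\succeq0$ have $\lambda_j(H)\le\kappa_j$, and let $\mu>0$ and $t\ge1$. Let $G\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,1/n)$ entries, where $n\ge C(S(\mu)+t)$. With probability at least $1-e^{-t}$,*
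$$\tfrac12(H+\mu I)\preceq H^{1/2}GG^\top H^{1/2}+\mu I\preceq\tfrac32(H+\mu I).\tag{4}$$
*On this event, for $\|x^*\|\le1$,*
$$\min_w\Big\{\tfrac12\|H^{1/2}(Gw-x^*)\|^2+\tfrac\mu2\|w\|^2\Big\}\le\mu.\tag{5}$$

*Proof.* Koltchinskii and Lounici [10] show that the sample covariance of $n$ independent $\mathcal N(0,\Sigma)$ vectors satisfies
$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\max\{\sqrt u,u\},\qquad u=\frac{\operatorname{tr}\Sigma/\|\Sigma\|+t}{n},$$
with probability at least $1-e^{-t}$. Take $\Sigma=H(H+\mu I)^{-1}$, which has norm at most $1$ and trace at most $S(\mu)$. Then $\|\hat\Sigma-\Sigma\|\le\frac12$, and conjugating by $(H+\mu I)^{1/2}$ gives (4).

The minimum in (5) equals $\frac\mu2x^{*\top}H^{1/2}(H^{1/2}GG^\top H^{1/2}+\mu I)^{-1}H^{1/2}x^*$. By (4) this is at most $\mu$. ∎

### D.1. Quadratics

**Theorem D.2.** *For every integer $J\ge1$, $\mathsf Q_{\rm quad}\le\overline N^{\,1+1/(2J)}(C\log(2J\kappa_1))^J$.*

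*Proof.* Here $f(x)=f^*+\frac12\|H^{1/2}(x-x^*)\|^2$. Each of the quantities
$$x^\top Hy=f(x+y)-f(x)-f(y)+f(0),\qquad x^\top Hx^*=\tfrac12\big(f(-x)-f(x)\big)$$
costs $O(1)$ queries.

*Step 1: scales.* Let $\mu_0$ be the least $\mu\ge\frac12$ with $S(\mu)\le\sqrt\mu$. We claim that
$$\mu_0\le4\overline N,\qquad\sqrt\mu\,S(\mu)\le4\overline N\quad\text{for }\tfrac12\le\mu\le\mu_0.\tag{6}$$
This is clear if $\mu_0=\frac12$. Otherwise $S(\mu)\ge\sqrt\mu$ on the whole interval, with equality at $\mu_0$. The indices $j>S(\mu)/2$ contribute at least half of $S(\mu)$. For each of them,
$$\frac{\sqrt\mu\,\kappa_j}{\kappa_j+\mu}\le\min\{\sqrt\mu,\sqrt{\kappa_j},\sqrt2\,\kappa_j\}\le2\min\{j,\sqrt{\kappa_j},\kappa_j\}.$$
Summing proves the second claim, and taking $\mu=\mu_0$ proves the first.

*Step 2: a smaller problem.* Put $r=(2\mu_0)^{1/J}$ and $\mu_i=\mu_0r^{-i}$ for $0\le i\le J$, so that $\mu_J=\frac12$. Draw Gaussian matrices $G_i$ as in Lemma D.1, with $n_i=\lceil C(S(\mu_i)+J)\rceil$ columns. With probability at least $\frac23$, (4) holds for every pair $(G_i,\mu_i)$. Assume this from now on.

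Let $\Gamma=[\mu_0^{-1/2}G_0,\dots,\mu_J^{-1/2}G_J]$ and $Y_i=\mu_i^{-1/2}H^{1/2}G_i$. Define
$$\psi(w)=f(\Gamma w)-f^*+\tfrac12\|w\|^2.$$
By (5), $\min\psi\le\frac12$. The minimizer is $A^{-1}b$, where $A=I+\Gamma^\top H\Gamma$ and $b=\Gamma^\top Hx^*$. By (4), $I\preceq A\preceq\Lambda I$ and $\|b\|\le\Lambda$, with $\Lambda=9J\kappa_1$.

Let $A_i$ be the principal submatrix of $A$ on levels $0,\dots,i$. A product of $A_i$ with a vector costs $O((i+1)n_i)$ queries, since each entry is one bilinear form.

*Step 3: Schur complements.* Write
$$A_i=\begin{pmatrix}A_{i-1}&X_i\\X_i^\top&*\end{pmatrix},\qquad\Omega_i=I+\sum_{l<i}Y_lY_l^\top.$$
The Schur complement of $A_{i-1}$ is $C_i=I+Y_i^\top\Omega_i^{-1}Y_i$. By (4),
$$Y_iY_i^\top\preceq\tfrac32(I+H/\mu_i)\preceq\tfrac{3r}2(I+H/\mu_{i-1})\preceq3r\,\Omega_i.$$
So $I\preceq C_i\preceq4rI$. With $W=\begin{pmatrix}-A_{i-1}^{-1}X_i\\I\end{pmatrix}$, block inversion gives
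$$A_i^{-1}=\operatorname{diag}(A_{i-1}^{-1},0)+WC_i^{-1}W^\top.$$
Hence $P=\operatorname{diag}(A_{i-1}^{-1},0)+WW^\top$ satisfies $A_i^{-1}\preceq P\preceq4rA_i^{-1}$.

*Step 4: recursion.* Put $\delta=1/(12\Lambda^3)$. We construct symmetric matrices $Z_i$ with $\|Z_i-A_i^{-1}\|\le\delta$. Read all of $A_0$ once and set $Z_0=A_0^{-1}$. This costs $O(n_0^2)=O(J^2\overline N)$ queries, by (6) and $S(\mu_0)^2\le\mu_0$.

Given $Z_{i-1}$, form $\tilde P$ by substituting it for $A_{i-1}^{-1}$ in both terms of $P$. Since $\|X_i\|\le\Lambda$ and $\|W\|\le2\Lambda$,
$$\|\tilde P-P\|\le6\delta\Lambda^2=\frac1{2\Lambda}.$$
Therefore $\Xi=A_i^{1/2}\tilde PA_i^{1/2}$ has its spectrum in $[\frac12,5r]$. Chebyshev approximation gives a polynomial $p$ of degree $O(\sqrt r\log\Lambda)$ with $|1-xp(x)|\le\delta$ on that interval. Set
$$Z_i=p(\tilde PA_i)\tilde P=A_i^{-1/2}\,p(\Xi)\,\Xi\,A_i^{-1/2}.$$
This matrix is symmetric, and $\|Z_i-A_i^{-1}\|\le\delta$.

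For $w=Z_Jb$ we get $\psi(w)-\min\psi\le\frac12\Lambda^3\delta^2\le\frac12$. The output $\Gamma w$ thus has error at most $1$.

*Step 5: cost.* Let $Q_i$ be the query cost of applying $Z_i$. Then $Q_0=0$ and
$$Q_i\le C\sqrt r\log\Lambda\,\big(Q_{i-1}+(i+1)n_i\big).$$
Since $r^{J-i}=2\mu_i$, unrolling gives
$$Q_J\le(C\log\Lambda)^J\sqrt r\,J(J+1)\max_i\sqrt{2\mu_i}\,n_i.$$
By (6), the maximum is $O(J\overline N)$ and $\sqrt r\le(8\overline N)^{1/(2J)}$. Computing $b$ costs $O(J^2\overline N)$ more queries. Absorbing powers of $J$ into $C^J$ completes the proof. ∎

### D.2. General convex functions

**Theorem D.3.** *For every integer $1\le k\le D$, $\mathsf Q_{\rm conv}\le C(kD+\tau_k/k)\log^3(2\kappa_1D)$.*

*Proof.* Apply Lemma D.1 with $H=B$, $\mu=\frac12$, $t=3$ and $n=\lceil CD\rceil$, and let $\varphi(w)=f(Gw)$. By (5) and smoothness at $x^*$, some $\theta$ with $\|\theta\|^2\le2$ has $\varphi(\theta)\le f^*+\frac12$.

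The function $\varphi$ is $B'$-smooth for $B'=G^\top BG+I$. By (4), $\lambda_j(B')\le2\kappa_j+2$, where $\kappa_j=0$ for $j>d$. So (1) holds with $\beta=2\kappa_1+2$.

Put $\bar\lambda=1+(2\tau_k+2n)/k$. Let $W$ be spanned by the top $\min\{2k,n\}$ eigenvectors of $B'$, and let $B_2$ be the part of $B'$ on $W^\perp$. Then
$$\|B_2\|\le\bar\lambda,\qquad\operatorname{tr}B_2\le k\bar\lambda.$$

We use Proposition B.1 with $V=\mathbb R^n$ and $\ell=\lceil C\log(2\kappa_1D)\rceil$, so the last condition in (2) is vacuous. Set $L=2500\bar\lambda$. The probe keeps a subspace $U$, initially $\{0\}$, across all calls. It proceeds as follows.

1. Let $P$ project onto $U^\perp$. Measure $(I-P)\nabla\varphi(y)$. Take a $64k\ell$-sketch $\hat g$ of $g=P\nabla\varphi(y)$ within $U^\perp$, with $\gamma^2=\langle\hat g,g\rangle$.
2. If $\gamma^2\le c\Delta^2k$, return the cut $(I-P)\nabla\varphi(y)+\hat g$.
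3. Let $h=-\hat g/L$. If $\varphi(y+h)\le\varphi(y)-\gamma^2/(2L)$, return the descent $y+h$.
4. Otherwise measure all coordinates of $u=\nabla\varphi(y+h)-\nabla\varphi(y)$. Add $u$ to $U$ and return to step 1.

Let $\zeta=\hat g-g$, and let $\Pi$ project onto the subspace $PW$. Lemma B.2 gives $\|F\zeta\|\le\|F\|_{\rm F}\|g\|/\sqrt k$ for each of $F=I$, $(z-\theta)^\top$, $\Pi$ and $B_2^{1/2}$.

*Returned answers are valid.* If $\gamma^2\le2c\Delta^2k$, the error in (2) is at most $8\|g\|/\sqrt k\le\Delta/8$ for small $c$. If $\gamma^2\ge c\Delta^2k/2$, an accepted descent gains at least $2\Delta/q$ for some $q=O(1+L/k)$. The norm conditions hold with $M=C\beta\sqrt n$.

*Step 4 finds a new stiff direction.* Convexity gives $\varphi(y+h)\le\varphi(y)-\gamma^2/L+\langle u,h\rangle$. So a rejection implies $\langle u,h\rangle>\gamma^2/(2L)$.

Put $a=u/\sqrt{\langle u,h\rangle}$. Co-coercivity of the gradient of a convex $B'$-smooth function states that $u^\top B'^{-1}u\le\langle u,h\rangle$. Hence $a=B'^{1/2}e$ with $\|e\|\le1$. Moreover,
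$$|\langle a,\hat g\rangle|=L\sqrt{\langle u,h\rangle}>\gamma\sqrt{L/2}\ge25\sqrt{\bar\lambda}\,\|g\|.$$

Write $a=a_1+B_2^{1/2}e$ with $a_1\in W$. Then $\|Pa_1\|\le\|Pa\|+\sqrt{\bar\lambda}$. Since $g$ and $\zeta$ lie in $U^\perp$,
$$|\langle a,\hat g\rangle|\le\|Pa\|\|g\|+\|Pa_1\|\|\Pi\zeta\|+\|B_2^{1/2}\zeta\|\le\tfrac52\big(\|Pa\|+\sqrt{\bar\lambda}\big)\|g\|.$$
Thus $\|Pa\|\ge9\sqrt{\bar\lambda}$. To allow for difference quotients we use only the weaker bounds $\|Pa\|\ge4\sqrt{\bar\lambda}$ and $\|B'^{-1/2}a\|\le2$. These survive small errors because $B'\succeq I$ and $\langle u,h\rangle$ is bounded below.

*Step 4 is rare.* After $t$ additions, the normalized vectors span a parallelepiped of volume at least $(4\sqrt{\bar\lambda})^t$. They are images under $B'^{1/2}$ of vectors of norm at most $2$. So this volume is at most
$$2^t\prod_{j\le t}\sqrt{\lambda_j(B')}\le(2\sqrt{\bar\lambda})^t\beta^k.$$
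Hence $t\le k\log_2\beta$, and $\dim U=O(k\ell)$ throughout.

*Cost.* There are $O((q+n\ell)\ell)$ probes, each costing $O(k\ell)$ values. There are also $O(k\ell)$ restarts, each costing $O(n+k\ell)$. The total is $O((kn+L)\ell^3)$, which is the claimed bound. A union bound keeps the failure probability below $\frac13$. ∎

## E. Lower bounds

When $\kappa_1\ge10^4$, at least one query is needed, because the two functions $\frac{\kappa_1}2(x_1\pm1)^2$ have no common solution. We may therefore replace $Q+1$ by $2Q$ below.

**Proposition E.1.** *Suppose $\kappa_j\ge10^4$. Consider the convex quadratics in the first $j$ coordinates with Hessian at most $\kappa_jI$ and a minimizer in the unit ball. Any algorithm for this class needs*
$$Q\ge\frac{c\,j\min\{j,\sqrt{\kappa_j}\}}{\log^3(2j)}$$
*queries.*

*Proof.* Set
$$K=\min\{j,\lfloor\sqrt{\kappa_j}/100\rfloor\},\qquad n=\lfloor j/K\rfloor,\qquad p=\frac{K(K+1)}2,\qquad\mu=\frac1{600p}.$$
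Then $\kappa_j\mu\ge16$. Let $\mathcal K$ be the set of block-diagonal matrices $A=A_1\oplus\dots\oplus A_n$ with symmetric $K\times K$ blocks $0\preceq A_i\preceq I$. It is a convex body of dimension $np$. Write
$$\operatorname{gap}(A_i)=\min\{\lambda_{\min}(A_i),\,1-\lambda_{\max}(A_i)\}.$$
Call a set $\mathcal S$ of blocks *correct* if it contains every block with gap at most $\mu$ and no block with gap at least $3\mu$. Let $\ell=\lceil C\log(2j)\rceil$.

*Step 1: a minimizer applies a resolvent.* Given $v$, let $F(x)=\frac12x^\top(A+\mu I)x-\mu\langle v,x\rangle$. A value of $F$ is one linear measurement of $A$. The minimizer of $F$ is $\mathcal Rv$, where $\mathcal R=\mu(A+\mu I)^{-1}$ is a contraction.

Suppose $\|\bar x-\mathcal Rv\|\le\rho$. The function $x\mapsto\frac{\kappa_j}{2\rho^2}F(\bar x+\rho x)$ belongs to the class and is $\kappa_j\mu/2$-strongly convex. A point with error at most $1$ is within $\frac12$ of its minimizer. So one successful run halves $\rho$.

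Repeating a run $O(\ell)$ times and keeping the best value lowers its failure probability to $e^{-\ell}$. Start from $\bar x=0$ and $\rho=\|v\|$, and perform $O(\ell)$ halvings. This gives $\mathcal Rv$ to accuracy $e^{-\ell}\|v\|$ with $O(Q\ell^2)$ measurements.

*Step 2: the resolvent finds a correct set.* Fix $A$ and draw a standard Gaussian vector $v$. For a large absolute constant $C_1$, two bounds hold with probability at least $1-10^{-5}$. First, $\|v\|\le C_1j$. Second, in every block the component of $v$ along a fixed bottom eigenvector has size at least $1/(C_1j)$.

Choose $t=O(\log(2j))$ with $2^t\ge4C_1^2j^2$. Then:

- if $\lambda_{\min}(A_i)\ge3\mu$, block $i$ of $\mathcal R^tv$ has norm at most $4^{-t}C_1j$;
- if $\lambda_{\min}(A_i)\le\mu$, it has norm at least $2^{-t}/(C_1j)\ge4\cdot4^{-t}C_1j$.

Step 1 computes $\mathcal R^tv$ with error at most $2te^{-\ell}\|v\|$. For large $C$ this is small enough to separate the two cases. Do the same for $I-A$, and take the union of the flagged blocks. For every $A\in\mathcal K$, this test uses $O(Q\ell^3)$ linear measurements and returns a correct set $\mathcal S$ with probability at least $1-10^{-4}$.

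*Step 3: the test needs more than $np/4$ measurements.* Suppose it uses at most $np/4$. Draw $A$ uniformly from $\mathcal K$. The blocks with gap at least $3\mu$ form a homothetic copy, with ratio $1-6\mu$, of the set of all blocks. So
$$\Pr\big(\operatorname{gap}(A_i)<3\mu\big)=1-(1-6\mu)^p\le0.01.$$
By Markov's inequality and the correctness of the test, $\Pr(|\mathcal S|\le n/2)\ge0.97$. On this event, reveal all entries of the blocks in $\mathcal S$. At most $3np/4$ linear measurements have now been made.

Condition on the internal randomness and on all answers. Each measurement was determined by the earlier answers. By induction, $A$ is therefore uniform on an affine slice $\Sigma$ of $\mathcal K$. Almost surely $A$ is interior to $\mathcal K$, so $\Sigma$ has dimension at least $np/4$ and its relative boundary lies in $\partial\mathcal K$.

Let $A^\circ$ be the centroid of $\Sigma$. With conditional probability at least
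$$1-(1-\mu)^{np/4}\ge1-e^{-1/2400},$$
the matrix $A$ lies outside $(1-\mu)\Sigma+\mu A^\circ$. In that case $A=(1-s)A'+sA^\circ$ for some $0\le s<\mu$ and some $A'\in\Sigma\cap\partial\mathcal K$.

Some block $A'_i$ has gap zero. This block is not in $\mathcal S$, because the blocks in $\mathcal S$ are constant on $\Sigma$ and have positive gap. But $\|A_i-A'_i\|\le s$, so $\operatorname{gap}(A_i)<\mu$. Hence $\mathcal S$ is not correct.

The test thus fails with probability at least $0.97(1-e^{-1/2400})>10^{-4}$, contradicting Step 2. We conclude that $CQ\ell^3\ge np/4\ge jK/16$. ∎

**Proposition E.2.** *If $\kappa_1\ge10^4$, then $\mathsf Q_{\rm quad}\ge c\,j\min\{1,\kappa_j\}$ for every $j\le d$.*

*Proof.* We may assume that $\kappa_j>0$ and that the algorithm makes $Q<j$ queries. Work in the first $j$ coordinates. Draw $e$ uniformly from the unit sphere and put
$$H=\kappa_jI+(\kappa_1-\kappa_j)ee^\top,\qquad f(x)=\tfrac12(x-e)^\top H(x-e).$$
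This Hessian satisfies the eigenvalue bounds. The value $f(x)$ depends on $e$ only through $\langle e,x\rangle$.

Treat the output $\hat x$ as one more query. Orthonormalize the queries in order, adding an arbitrary new direction whenever a query is dependent on the earlier ones. By rotation invariance, the coordinates of $e$ along these $Q+1$ adaptive directions have the same law as along fixed directions. So the projection $P$ onto their span satisfies $\mathbb E\|Pe\|^2=(Q+1)/j$.

If $f(\hat x)\le1$, then $\langle e,\hat x\rangle\ge\frac12$ and $\|\hat x\|\le1+\sqrt{2/\kappa_j}$. Hence
$$\|Pe\|^2\ge\frac{\langle e,\hat x\rangle^2}{\|\hat x\|^2}\ge\frac{\min\{1,\kappa_j\}}{25}.$$
This event has probability at least $\frac23$, which proves the claim. ∎

**Theorem E.3.** *The lower bounds in Theorem 3.1 hold.*

*Proof.* Placed in an eigenbasis of $B$, the functions of Proposition E.1 belong to both the known-matrix class and the quadratic class. Let $m'=\#\{j:\kappa_j\ge10^4\}\le N'$. For either complexity $\mathsf Q$ and every $j\le m'$,
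$$\min\{j,\sqrt{\kappa_j}\}\le\frac{C\,\mathsf Q\log^3(2m')}{j}.$$
Summing over $j\le m'$ gives $N'\le C\,\mathsf Q\log^4(2N')$.

For $j>m'$, Proposition E.2 gives
$$\min\{j,\sqrt{\kappa_j},\kappa_j\}\le100\min\{1,\kappa_j\}\le\frac{C\,\mathsf Q_{\rm quad}}{j}.$$
Summing both displays over their ranges gives $\overline N\le C\,\mathsf Q_{\rm quad}\log^4(2d)$. ∎
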